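# Recovering Population-Level Diffusions from a Single Pooled Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A population diffusing in an unknown potential can be measured by pooling individuals collected at different times and discarding their time labels. We ask which collection schedules allow the potential to be recovered from the initial population and one such pool. In every dimension $d\ge2$, and on every bounded convex domain, recovery is always possible if and only if the collection time is exponentially distributed. For uniform collection times, recovery fails on an open set of potentials and initial densities. In one dimension, by contrast, every schedule with a nonincreasing density suffices. The counterexamples come from a planar network of wells that amplifies any departure from the exponential law until the observation map reverses orientation.

## 1. Motivation

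Single-cell assays destroy the cells they measure, so dynamics must be inferred from populations. Hashimoto, Gifford & Jaakkola (2016) model a differentiating population as a diffusion in a potential $\Psi$ and study when $\Psi$ can be recovered. One of their observation schemes is the *time-integral model*, in which cells collected at uniform times in $[0,T]$ are mixed. Their Theorem 3 recovers $\Psi$ from three densities: the initial population, the pool, and the final population.

Is the final population needed? One might expect not, since the pool is one function and there is one unknown function. The experimenter also chooses the mixing proportions, and need not mix uniformly. This leads to our question: **for which laws of the collection time do the initial population and one pool determine the potential?**

We make three contributions.

- For $d\ge2$ we answer the question completely. The exponential laws work and no other law does, however close to exponential it is (Theorems 1 and 3). We assume no density or moments for the law.
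- For $d=1$ we show that every nonincreasing density works (Theorem 2). The final population in the time-integral model is therefore redundant exactly when $d=1$.
- For a class of schedules that includes the uniform one, we show that the failure in $d\ge2$ occurs on an open set, so a genericity assumption cannot remove it (Theorem 4).

## 2. Prior work

### 2.1. Population level inference

Identifiability results since Hashimoto et al. (2016) have concentrated on marginals with time labels. Lavenant et al. (2024) recover time-dependent gradient drifts from the whole curve of marginals. Guan et al. (2026) show that a nonstationary curve determines both the potential and the diffusion constant, and that three marginals at random times distinguish countably many candidates. Nguyen & Malysheva (2026) and Yu & Li (2026) treat non-gradient drifts, under a rank condition and for generic initial densities respectively. Botvinick-Greenhouse & Yang (2026) use several initial populations.

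We allow one density beyond the initial one and ask for uniqueness among all potentials. We know of no earlier classification of the schedules that achieve this.

### 2.2. Parabolic inverse problems

Recovering a coefficient from final or time-integrated data is a classical problem (Isakov, 1991; Prilepko et al., 2000). We borrow two ideas from that literature: reduction to a compact perturbation of the identity, and uniqueness through positivity and monotonicity. Cen et al. (2025) recover a one-dimensional drift from final data, under sign conditions on the source, initial data and boundary data. Our Theorem 2 places its monotonicity assumption on the schedule alone. Dokuchaev (2016) recovers the solution from a time average when the operator is known.

### 2.3. Exponential times and network limits

It is well known that an exponential time turns a parabolic problem into an elliptic one. Cox et al. (2011) use this to construct one-dimensional martingale diffusions with a given marginal, and Weinreb et al. (2018) infer a potential from a stationary population with known sources and sinks. Theorem 1 is an instance of this principle. Our main result is its converse.

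Approximating a finite graph by wells and channels is also an established technique (Colin de Verdière, 1987; Borcea & Papanicolaou, 1998). We need it to preserve the orientation of the observation map, and we prove that version here.

## 3. Pooled behavior of diffusions

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Let $\mathcal X$ be the Banach space of $C^1$ functions on $\Omega$ with $\|f\|_{\mathcal X}=\|f\|_\infty+\|\nabla f\|_\infty<\infty$. A **potential** is an element $\Psi$ of $\mathcal X/\mathbb R$. An **initial density** is a probability density $\rho_0\in\mathcal X$ with $\inf\rho_0>0$. Individuals follow

$$dX(t)=-\nabla\Psi(X(t))\,dt+\sqrt{2\sigma^2}\,dW(t),$$

reflected at $\partial\Omega$, and $\rho_t$ is the density of $X(t)$. The constant $\sigma>0$ is known. Rescaling time and $\Psi$, we take $\sigma=1$.

**Definition 1 (Pooled inference).** *A **clock** is a probability measure $\nu$ on $(0,\infty)$. Its **pool** is $\tau=\int\rho_t\,\nu(dt)$. The clock is **identifying** on $\Omega$ if, for every initial density, distinct potentials have distinct pools.*

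Excluding an atom at time zero loses nothing, since its contribution is known and can be subtracted.

Write $\pi=e^{-\Psi}$ and $E(f,g)=\int\nabla f\cdot\nabla g\,\pi$, with $E(f)=E(f,f)$. Let $A=-\Delta+\nabla\Psi\cdot\nabla$ be the self-adjoint operator on $L^2(\pi)$ associated with $E$ on $H^1(\Omega)$. It has discrete spectrum and its kernel consists of the constants. Put

$$P_t=e^{-tA},\qquad F(\lambda)=\int e^{-\lambda t}\nu(dt),\qquad u_t=\frac{\rho_t}{\pi}=P_tu_0,\qquad \bar u=\frac{\tau}{\pi}=F(A)u_0 .$$

For fixed $\rho_0$, the **pooling map** is

$$G(\Psi)=-\log\tau=\Psi-\log\bar u .$$

Since $\tau$ has mass one, no information is lost by regarding $G$ as a map from $\mathcal X/\mathbb R$ to itself.

**Lemma 1 (The pooling map).** *The map $I-G$ is continuous and sends bounded sets to relatively compact sets. It depends continuously on $\rho_0$, uniformly on bounded sets of potentials. Moreover $-\log\tau$ is Fréchet differentiable in $\Psi$, and its derivative satisfies, for $f\in H^1(\Omega)$,*

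$$\int \tau f\,G'\varphi=\int\nu(dt)\int_0^t\!\!\int\rho_s\,\nabla\varphi\cdot\nabla P_{t-s}f\;dx\,ds. \tag{1}$$

*Proof.* On a bounded convex domain, the Neumann heat semigroup satisfies $\|\nabla e^{t\Delta}f\|_\infty\le\min\{\|\nabla f\|_\infty,\ t^{-1/2}\|f\|_\infty\}$ (the Bakry–Émery estimates; see Ambrosio et al., 2014, Section 6). For short times, apply Picard iteration to

$$P_tf=e^{t\Delta}f-\int_0^te^{(t-s)\Delta}(\nabla\Psi\cdot\nabla P_sf)\,ds. \tag{2}$$

For later times, use that $P_t$ contracts $L^\infty$. This gives, uniformly on bounded sets of potentials,

$$\|P_tf\|_{\mathcal X}\le C\min\{\|f\|_{\mathcal X},\ (1+t^{-1/2})\|f\|_\infty\}\qquad(t>0). \tag{3}$$

The embedding $\mathcal X\subset L^\infty$ is compact, so $e^{\delta\Delta}$ and $P_1$ are compact on $\mathcal X$. The eigenvalues of $P_1$ on $\mathcal X/\mathbb R$ lie in $(0,1)$. Hence $\|\nabla u_t\|_\infty\le Ce^{-ct}$ for each fixed $\Psi$.

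By (2) and (3), $u_t=e^{\delta\Delta}u_{t-\delta}+O(\sqrt\delta)$ in $\mathcal X$ for $t\ge\delta$. As $\Psi$ ranges over a bounded set, $\bar u$ therefore stays within $O(\sqrt\delta+\nu((0,\delta)))$ of a compact set. Since $\delta$ is arbitrary and $\bar u$ is bounded below, $I-G$ is compact. Continuity in $\rho_0$ follows from (3), because $\bar u$ is linear in $\rho_0$.

Mark the objects belonging to $\Psi+\varphi$ by a superscript. Duhamel's formula gives

$$u_t^\varphi-u_t=P_t^\varphi\big((e^\varphi-1)u_0\big)-\int_0^tP^\varphi_{t-s}(\nabla\varphi\cdot\nabla u_s)\,ds .$$

By (3) and the decay of $\nabla u_s$, this is $O(\|\varphi\|_{\mathcal X})$ in $\mathcal X$, uniformly in $t$. Duhamel's formula and (3) also give $\|P^\varphi_r-P_r\|_{L^\infty\to\mathcal X}\le C_t\|\varphi\|_{\mathcal X}$ for $r\le t$. So for fixed $t$ the difference $u_t^\varphi-u_t$ is linear in $\varphi$ up to $O(\|\varphi\|_{\mathcal X}^2)$. Dominated convergence in $\nu$ proves differentiability, and hence continuity.

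Finally, differentiating $\int\rho_s^\varphi P_{t-s}f$ in $s$ gives

$$\int f(\rho_t^\varphi-\rho_t)=-\int_0^t\!\!\int\rho_s^\varphi\,\nabla\varphi\cdot\nabla P_{t-s}f\;dx\,ds .$$

Integrate against $\nu$ and linearize to obtain (1). The spectral gap of $A$ justifies the limit. □

## 4. Recoverability of the potential

We treat exponential clocks, then one dimension, then general clocks in higher dimensions.

### 4.1. Exponential clocks

**Theorem 1 (Exponential clocks identify).** *Every exponential clock is identifying, in every dimension.*

*Proof.* If the mean is $h$, then $(1+hA)\bar u=u_0$. In weak form,

$$h\int(\nabla\tau+\tau\nabla\Psi)\cdot\nabla f=\int(\rho_0-\tau)f\qquad(f\in H^1). \tag{4}$$

Subtract the identities for two potentials with the same pool and take $f=\Psi_1-\Psi_2$. This gives $\int\tau|\nabla f|^2=0$. □

### 4.2. One dimension

**Theorem 2 (Monotone clocks on an interval).** *If $d=1$, every clock with a nonincreasing density is identifying.*

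*Proof.* Let $\Omega=(0,\ell)$. Write the density as $n(s)=\eta((s,\infty))$ almost everywhere, with $\eta$ a positive measure. Suppose that $\Psi_1,\Psi_2$ have marginals $\rho^1_t,\rho^2_t$ and the same pool $\tau$. Put

$$k=\Psi_2'-\Psi_1',\qquad D_t(x)=\int_0^x(\rho_t^2-\rho_t^1),\qquad L=\partial_x^2+\Psi_2'\,\partial_x .$$

Then $\partial_tD=LD+k\rho_t^1$, with zero initial and boundary values. If $Q_t$ is the Dirichlet semigroup of $L$, we obtain two expressions for $D$:

$$D_r=\int_0^r(LD_s+k\rho_s^1)\,ds=\int_0^rQ_{r-s}(k\rho_s^1)\,ds .$$

Integrate both against $\eta(dr)$. The functions $LD_s$ are uniformly bounded by (3), and $\int D_s\,n(s)\,ds=0$. Therefore

$$k\tau=\int\eta(dr)\int_0^rQ_{r-s}(k\rho_s^1)\,ds .$$

Let $\|f\|_*=\int|f|e^{\Psi_2}$. The semigroup $Q_t$ is positive and symmetric for the weight $e^{\Psi_2}$. Absorption at the boundary gives $Q_t1<1$ everywhere for $t>0$. Hence $\|Q_tf\|_*<\|f\|_*$ for $f\neq0$. If $k\ne0$, then

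$$\|k\tau\|_*<\int\eta(dr)\int_0^r\|k\rho^1_s\|_*\,ds=\int n(s)\|k\rho_s^1\|_*\,ds=\|k\tau\|_*,$$

a contradiction. □

### 4.3. Higher dimensions

We use the Leray–Schauder degree (Deimling, 1985, Chapter 2). For an invertible linear operator $L$ with $I-L$ compact, set $\operatorname{ind}L=(-1)^k$, where $k$ is the total algebraic multiplicity of the negative eigenvalues of $L$. The index is multiplicative, is unchanged by taking adjoints, and is constant along norm-continuous paths of such operators. If a compact perturbation of the identity has derivative $L$ at a zero, then its degree on all small balls about that zero is $\operatorname{ind}L$.

At the equilibrium potential $\Psi_{\rm eq}=-\log\rho_0$ we have $u_t\equiv1$ and $G'=I-F(A)$. This operator is invertible on $\mathcal X/\mathbb R$, with index $+1$. Section 5 shows that the other sign also occurs.

**Proposition 1 (Reversal of orientation).** *Let $d\ge2$ and let $\nu$ be a clock that is not exponential. There are an initial density $\rho_0$ and a potential $\Psi_*$ such that $G'(\Psi_*)$ is invertible with index $-1$.*

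**Theorem 3 (Only exponential clocks identify).** *Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be any bounded convex domain. A clock is identifying on $\Omega$ if and only if it is exponential. For any other clock, there is an initial density for which distinct, arbitrarily close potentials have the same pool.*

*Proof.* Theorem 1 gives one direction. For the other, take $\rho_0,\Psi_*$ from Proposition 1 and a continuous path $\Psi_\xi$, $0\le\xi\le1$, from $\Psi_{\rm eq}$ to $\Psi_*$. By Lemma 1,

$$\varphi\mapsto G(\Psi_\xi+\varphi)-G(\Psi_\xi)$$

is a homotopy of compact perturbations of the identity. For all small $r>0$, its degree on the ball of radius $r$ is $+1$ at $\xi=0$ and $-1$ at $\xi=1$. It must therefore vanish for some $\xi$ and some $\varphi$ of norm $r$. □

The proof applies to every path, so the non-recoverable potentials separate $\Psi_*$ from $\Psi_{\rm eq}$. For many schedules they fill an open set. Call a clock **regular** if its density $n$, extended by zero to $\mathbb R$, has bounded variation and

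$$|dn|*\nu\le C(\nu+\nu^{*2}+\dots+\nu^{*k})\quad\text{for some }C,k. \tag{5}$$

The uniform law on $[0,T]$ is regular: $|dn|*\nu$ has a bounded density supported on $[0,2T]$, where the density of $\nu+\nu^{*3}$ is bounded below. Finite mixtures of exponentials are regular because $|dn|\le C(\delta_0+\nu)$.

**Theorem 4 (Failure on an open set).** *Let $d\ge2$ and let $\nu$ be regular and not exponential. There is a nonempty open set of pairs $(\rho_0,\Psi)$ for each of which a different potential gives the same pool.*

*Proof.* Take $\rho_0$ and $\Psi_\xi$ as above. We first bound all potentials $\Psi$ whose pool $\tau$ equals that of some $\Psi_\xi$.

For these pools, $\log\tau$ is bounded in $\mathcal X$. In particular $K^{-1}\rho_0\le\tau\le K\rho_0$ for a fixed $K$. Dividing by $\pi=e^{-\Psi}$ gives $u_0\le KF(A)u_0$ and $F(A)^ju_0\le K^ju_0$. Since $\lambda F(\lambda)=\int e^{-\lambda t}dn(t)$, condition (5) yields

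$$|A\bar u|\le\int P_tu_0\,|dn|(t)\le K\int P_tF(A)u_0\,|dn|(t)\le KC\sum_{j=1}^kF(A)^ju_0\le C'\bar u ,$$

with $C'$ independent of $\Psi$.

The function $v=\log\bar u=\Psi+\log\tau$ satisfies $\int\tau\nabla v\cdot\nabla f=\int\tau f\,A\bar u/\bar u$ for $f\in H^1$. Normalize $v$ to have mean zero. Taking $f=v$ bounds $\|v\|_{H^1}$. The same identity says that $v$ is a weak Neumann solution of $-\Delta v=g$, where $g=\nabla\log\tau\cdot\nabla v+A\bar u/\bar u$. Thus $v=e^{t\Delta}v+\int_0^te^{s\Delta}g\,ds$, and

$$\|\nabla v\|_\infty\le t^{-1/2}\|v\|_\infty+C\sqrt t\,(1+\|\nabla v\|_\infty).$$

Choose $t$ small and use the interpolation inequality $\|v\|_\infty\le\delta\|\nabla v\|_\infty+C_\delta\|v\|_2$. It follows that all such $\Psi$ lie in a fixed open ball $B$.

The degree of $G-G(\Psi_\xi)$ on $B$ is therefore independent of $\xi$. At $\xi=0$ the pool is $\rho_0$, so any solution has $F(A)u_0=u_0$. This forces $u_0$ to be constant and $\Psi=\Psi_{\rm eq}$. The degree is thus $+1$.

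At $\xi=1$, a small ball $B'$ about $\Psi_*$ contributes $-1$, so the degree on $B\setminus\overline{B'}$ is $2$. By Lemma 1 this persists when $\rho_0$ is perturbed slightly and $\Psi_*$ is replaced by a nearby $\Psi\in B'$. Every such $\Psi$ shares its pool with a potential outside $B'$. □

## 5. A landscape that reverses orientation

We prove Proposition 1 in three parts. We express the index through two bilinear forms, build a finite network whose analogous form has negative determinant, and realize that network as a landscape.

### 5.1. The index in energy form

Let $\mathcal H=H^1(\Omega)/\mathbb R$, with norm $E(\cdot)^{1/2}$. Define

$$a(\varphi,g)=\int\bar u\,\nabla\varphi\cdot\nabla g\,\pi,\qquad b(\varphi,g)=\int\nu(dt)\int_0^t\!\!\int u_s\nabla\varphi\cdot\nabla AP_{t-s}g\;\pi\,dx\,ds .$$

The form $b$ is defined at first for $g$ a finite combination of eigenfunctions of $A$.

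**Lemma 2 (Energy form).** *Suppose $u_0\le M$ and $|Au_0|\le M$. If $g$ is spanned by eigenfunctions with eigenvalues at least $\Lambda>0$, then*

$$|b(\varphi,g)-a(\varphi,g)|\le M\big(F(\Lambda)+\Lambda^{-1}\big)E(\varphi)^{1/2}E(g)^{1/2}. \tag{6}$$

*Consequently $b(\varphi,g)=a(S\varphi,g)$ for an operator $S$ on $\mathcal H$ with $I-S$ compact. If $S$ is invertible, so is $G'$, and their indices agree.*

*Proof.* We have $AP_{t-s}g=\partial_sP_{t-s}g$ and $|\partial_su_s|\le M$. Integrating by parts in time,

$$\int_0^tu_s\nabla AP_{t-s}g\,ds=u_t\nabla g-u_0\nabla P_tg-\int_0^t\partial_su_s\,\nabla P_{t-s}g\,ds .$$

The first term produces $a$. The bound $E(P_rg)^{1/2}\le e^{-\Lambda r}E(g)^{1/2}$ controls the others and gives (6). Since $F(\Lambda)\to0$ as $\Lambda\to\infty$, the operator $I-S$ is a norm limit of finite-rank operators.

For $\psi\in\mathcal H$, let $w$ solve $E(w,\cdot)=a(\psi,\cdot)$ with $\int w\pi=0$, and put $L\psi=w/\bar u$. Taking $f=1$ and $f=Ag$ in (1) shows that $G'\varphi=LS\varphi$ for $\varphi\in\mathcal X$.

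We claim that $\operatorname{ind}L=1$. The function $r=\bar u\psi-w$ satisfies $E(r,g)=\int\psi\nabla\bar u\cdot\nabla g\,\pi$ and $\int r\pi=\int\bar u\psi\pi$. Thus $\|r\|_{H^1}\le C\|\psi\|_2$, and $I-L$ is compact. If $L\psi$ is constant, then $w$ is a mean-zero multiple of $\bar u$. So $w=0$ and $\psi=0$ in $\mathcal H$, and $L$ is invertible. The same argument applies with $\bar u$ replaced by $1-\xi+\xi\bar u$, which joins $L$ to $I$ and proves the claim.

It remains to pass from $\mathcal H$ to its dense subspace $\mathcal X/\mathbb R$. For $z\ne1$, each power of $LS-z$ is Fredholm with equal kernel and cokernel dimensions on both spaces. Its kernel on the smaller space is contained in its kernel on $\mathcal H$. By density, its cokernel on the smaller space has at least the dimension of its cokernel on $\mathcal H$. The two kernels therefore coincide, so invertibility and index agree. □

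### 5.2. A finite network

A **network** is a finite connected simple graph with vertex set $V$, masses $m_i>0$, conductances $c_e>0$ and a positive vector $U_0\in\mathbb R^V$. Put

$$\mathsf Af(i)=\frac1{m_i}\sum_{e=\{i,j\}}c_e\big(f(i)-f(j)\big),\qquad U_s=e^{-s\mathsf A}U_0,\qquad\bar U=F(\mathsf A)U_0 .$$

Parametrize each edge $e$ by $z\in[0,1]$. Write $\nabla_ef$ for the increment of $f$ along $e$, and $f(e,z)$ for its linear interpolation. Define

$$\kappa_e=c_e\Big(\int_0^1\frac{dz}{\bar U(e,z)}\Big)^{-1},\qquad p_e(s)=\int_0^1\frac{U_s(e,z)}{\bar U(e,z)}\,dz,$$

and, on $\mathbb R^V/\mathbb R$,

$$\mathsf a(\varphi,f)=\sum_e\kappa_e\nabla_e\varphi\,\nabla_ef,\qquad\mathsf b(\varphi,f)=\sum_e\kappa_e\nabla_e\varphi\int\nu(dt)\int_0^tp_e(s)\,\nabla_ee^{-(t-s)\mathsf A}f\,ds .$$

The sign of the determinant of a bilinear form does not depend on the basis.

**Lemma 3 (An amplifying network).** *If $\nu$ is not exponential, some planar network has $\det\mathsf b<0$.*

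*Proof.* **Step 1: the gain.** For $\lambda>0$ and $\mu\ge0$, consider the positive continuous kernel

$$H(\lambda,\mu)=\int\nu(dt)\int_0^te^{-\lambda s-\mu(t-s)}ds=\frac{F(\mu)-F(\lambda)}{\lambda-\mu},\qquad H(\lambda,\lambda)=-F'(\lambda).$$

There are $\alpha,\beta>0$ with

$$\gamma:=\frac{H(\alpha,\alpha)H(\beta,\beta)}{H(\alpha,\beta)^2}\ne1 .$$

Otherwise $(F(\alpha)-F(\beta))^2=(\alpha-\beta)^2F'(\alpha)F'(\beta)$ identically. For fixed $\beta$, the function

$$\frac1{F(\alpha)-F(\beta)}-\frac1{F'(\beta)(\alpha-\beta)}$$

then has zero derivative for $\alpha>\beta$. By analyticity $F$ is a Möbius function. Since $F(0+)=1$ and $F(\infty)=0$, it equals $(1+h\lambda)^{-1}$ for some $h>0$, so $\nu$ is exponential.

**Step 2: the graph.** Let $N=2q$ with $q\ge2$, and let $V=\{0,1,\dots,N+1\}$. Each $i\ne0$ has a parent $i^\downarrow$:

$$i^\downarrow=N+1\ \text{ for }i\in\{2,\dots,q\}\cup\{N\},\qquad i^\downarrow=0\ \text{ otherwise}.$$

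The edges are the path edges $e_i=\{i,i+1\}$ for $0\le i\le N$, and the parent edges $\{i,i^\downarrow\}$. The edges $e_0$ and $e_N$ are of both kinds and are counted once. The graph is a cycle with chords from $0$ and chords from $N+1$. Drawing one family inside the cycle and the other outside shows that it is planar.

For $1\le i\le N$, let $\lambda_i=\alpha$ if $i$ is odd and $\lambda_i=\beta$ if $i$ is even. Let $\lambda_0=0$ and $\lambda_{N+1}=\mu\in(0,\min\{\alpha,\beta\})$. Define

$$\mathsf A_\infty f(i)=\lambda_i\big(f(i)-f(i^\downarrow)\big),\qquad\mathsf A_\infty f(0)=0 .$$

Every edge will have an upper end. For a parent edge it is the child. For $e_1,\dots,e_{N-1}$ it is chosen in Step 3. Let $\theta_i$ be the rate $\lambda_j$ at the upper end $j$ of $e_i$. For arbitrary $k_i>0$, put

$$\mathsf b_\infty(\varphi,f)=\sum_{i=0}^Nk_i\,\nabla_{e_i}\varphi\;\nabla_{e_i}H(\theta_i,\mathsf A_\infty)f . \tag{7}$$

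**Step 3: making $\det\mathsf b_\infty$ negative.** Represent $\mathbb R^V/\mathbb R$ by vectors vanishing at $0$. The indicators $\mathbf 1_1,\dots,\mathbf 1_N$ are eigenvectors of $\mathsf A_\infty$, with eigenvalues $\lambda_1,\dots,\lambda_N$. The remaining eigenvector $g$ has eigenvalue $\mu$. It equals $1$ at $N+1$, equals $\lambda_i/(\lambda_i-\mu)$ at each child $i$ of $N+1$, and vanishes elsewhere.

Use this basis for $f$ and the coordinates $\varphi(i+1)-\varphi(i)$ for $\varphi$. Both changes of coordinates have determinant one. After division by the $k_i$, the matrix of (7) has rows $i=0,\dots,N$ and the following columns:

- For $1\le j\le N$, column $j$ has $H(\theta_{j-1},\lambda_j)$ in row $j-1$, has $-H(\theta_j,\lambda_j)$ in row $j$, and is zero elsewhere.
- The last column has entries $H(\theta_i,\mu)\,(g(i+1)-g(i))$.

Set $\omega_0=1$ and $\omega_j=\omega_{j-1}H(\theta_{j-1},\lambda_j)/H(\theta_j,\lambda_j)$. The combination of rows with weights $\omega_i$ vanishes in the first $N$ columns. The leading $N\times N$ block is triangular with positive diagonal. So the determinant has the sign of

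$$Z=\sum_{i=0}^N\omega_iH(\theta_i,\mu)\,(g(i+1)-g(i)).$$

As $\mu\to0$,

$$Z\to\omega_1H(\theta_1,0)-\omega_qH(\theta_q,0)+\omega_{N-1}H(\theta_{N-1},0). \tag{8}$$

Along a stretch where the upper end of $e_i$ is always $i$, we have $\omega_{i+2}=\gamma^{-1}\omega_i$. Where it is always $i+1$, we have $\omega_{i+2}=\gamma\omega_i$. Give $e_1,\dots,e_{q-1}$ the orientation with factor $\Gamma=\max\{\gamma,\gamma^{-1}\}>1$, and give $e_q,\dots,e_{N-1}$ the other one. Then

$$\omega_q\ge c\,\Gamma^{q/2},\qquad\omega_1,\ \omega_{N-1}\le C,$$

with constants independent of $q$. Fix $q$ so large that (8) is negative, and then $\mu$ so small that $Z<0$.

**Step 4: a network approximating (7).** Let $R\to\infty$. Choose initial masses

$$r_0=R^5,\qquad r_1=R^4,\qquad r_{N+1}=R^2,\qquad r_N=R,\qquad r_i=1\ \text{ otherwise}.$$

Choose heights $v_0=-R^6$, $v_{N+1}=-R^3$ and $v_1=0$, and let $v$ drop by $R$ from the upper to the lower end of each of $e_1,\dots,e_{N-1}$.

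For an edge $e$ with upper end $i$ and lower end $j$, write $\delta_e=v_i-v_j$. This is at least $R$ for large $R$. Assign the flux $\Theta_e=\lambda_ir_i$ to parent edges and $\Theta_e=1/R$ to the others. The network is

$$U_0(i)=e^{v_i},\qquad m_i=r_ie^{-v_i},\qquad c_e=\Theta_ee^{-v_i}.$$

The downward rate on $e$ is $\Theta_e/r_i$ and the upward rate is $\Theta_ee^{-\delta_e}/r_j$. Hence $\mathsf A\to\mathsf A_\infty$. The limit has positive eigenvalues on $\mathbb R^V/\mathbb R$, so on that space $\|e^{-t\mathsf A}\|\le Ce^{-ct}$ uniformly for large $R$.

Put $Y_s(i)=U_s(i)/U_0(i)$. This vector evolves under a matrix with the same diagonal as $\mathsf A$. Its off-diagonal entries are $-\Theta_ee^{-\delta_e}/r_i$ and $-\Theta_e/r_j$, and these are all $O(1/R)$ by the choice of masses. Thus $Y_s(i)\to e^{-\lambda_is}$.

We also have $0\le Y_s\le2$ for all $s$ when $R$ is large. At vertex $0$ this follows from conservation of $\sum_ir_iY_s(i)$. Any other coordinate that was first to reach $2$ would have negative derivative there, since its diagonal entry tends to $\lambda_i>0$.

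It follows that $\bar U(i)/U_0(i)\to F(\lambda_i)>0$. On an edge with upper end $i$ and lower end $j$,

$$\kappa_e=c_e\,\frac{\bar U(i)-\bar U(j)}{\log\bar U(i)-\log\bar U(j)}\sim\frac{\Theta_e}{\delta_e}F(\lambda_i).$$

Also, $p_e(s)$ is a convex combination of $U_s(i)/\bar U(i)$ and $U_s(j)/\bar U(j)$. The weight of the first tends to one, because $\bar U(j)/\bar U(i)\to0$. So $p_e(s)\to e^{-\lambda_is}/F(\lambda_i)$ boundedly.

On each path edge, $R^2\Theta_e/\delta_e$ has a positive limit: $\lambda_1$ on $e_0$, $\lambda_N$ on $e_N$, and $1$ on the rest. On every other edge it is $O(1/R)$. By dominated convergence, $R^2\mathsf b$ tends to the form (7), with these limits as the $k_i$. Hence $\det\mathsf b<0$ for large $R$. □

### 5.3. From the network to a landscape

*Proof of Proposition 1.* Fix the network of Lemma 3. Constants may depend on it, and all limits are taken as $\varepsilon\to0$.

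**Step 1: the potential.** A simple planar graph has a straight-line drawing (Fáry, 1948). Surround each vertex by a small closed convex polygon $W_i$, the *well*, so that each incident edge crosses the interior of one of its sides at a right angle. Join these sides by thin disjoint rectangles $C_e$, the *channels*, of lengths $l_e$. If $d>2$, multiply all of these sets by $[0,1]^{d-2}$. The interior $D$ of their union is a connected Lipschitz domain. Let $z\in[0,1]$ be the normalized axial coordinate in each channel.

Assume $0\in\Omega$ and use the coordinate $y=x/\sqrt\varepsilon$. For small $\varepsilon$, the convex set $\Omega/\sqrt\varepsilon$ contains a fixed neighborhood of $\overline D$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For convex $K$, put $\chi_K(y)=\zeta(\operatorname{dist}(y,K)/\varepsilon^2)$, which is $C^1$. Define $\Psi_*=-\log\pi$ by

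$$\pi(y)=\sum_i\frac{m_i}{|W_i|}\chi_{W_i}+\varepsilon\sum_e\frac{c_el_e^2}{|C_e|}\chi_{C_e}+\varepsilon^2e^{-|y|^2}. \tag{9}$$

From now on gradients and integrals are in $y$. After we drop a common Jacobian, the forms $E,a,b$ carry a factor $\varepsilon^{-1}$. For example, $E(g)=\varepsilon^{-1}\int|\nabla g|^2\pi\,dy$.

Write $\|g\|_1^2=E(g)+\|g\|_\pi^2$, and let $Jg\in\mathbb R^V$ be the vector of averages of $g$ over the wells. We have $\pi\ge c$ on the wells and $\pi\ge c\varepsilon$ on $D$. Together with the Poincaré inequality on $D$, this gives

$$|Jg|\le C\|g\|_\pi,\qquad\|\nabla g\|_{L^2(D)}\le CE(g)^{1/2},\qquad\|g\|_{L^2(D)}\le C\|g\|_1 . \tag{10}$$

**Step 2: localization to the channels.** Call a bounded Lipschitz function on $\mathbb R^d$ *flat* if it is independent of $\varepsilon$, constant on each well, and a function of $z$ in each channel. Outside the wells, $\pi$ exceeds $\varepsilon\sum_ec_el_e^2|C_e|^{-1}\mathbf 1_{C_e}$ by a function with integral $O(\varepsilon^2)$. For flat $\phi$ and bounded $k$, Cauchy–Schwarz therefore gives

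$$\frac1\varepsilon\int k\,\nabla\phi\cdot\nabla g\,\pi=\sum_e\frac{c_e}{|C_e|}\int_{C_e}k\,\partial_z\phi\,\partial_zg+O(\sqrt\varepsilon)\|k\|_\infty E(g)^{1/2}. \tag{11}$$

The average of $\partial_zg$ over a channel is the difference between the averages of $g$ on its end faces. By the trace and Poincaré inequalities in the wells,

$$\frac1{|C_e|}\int_{C_e}\partial_zg=\nabla_eJg+O(\sqrt\varepsilon)E(g)^{1/2}. \tag{12}$$

For $f\in\mathbb R^V$, let $\hat f$ be a flat function equal to $f(i)$ on $W_i$ and affine along the channels. We take $\hat f=\sum_if(i)\Xi_i$, where $\Xi$ is a fixed Lipschitz map into the probability simplex. Such a map is obtained by Lipschitz extension from $\overline D$, followed by projection onto the simplex. Equations (9), (11) and (12) give

$$\begin{aligned}\langle\hat f,g\rangle_\pi&=\sum_im_if(i)\,Jg(i)+O(\sqrt\varepsilon)\|g\|_1,\\ E(\hat f,g)&=\sum_im_i\,\mathsf Af(i)\,Jg(i)+O(\sqrt\varepsilon)\|g\|_1 .\end{aligned} \tag{13}$$

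**Step 3: the spectrum.** We claim that

$$Jg=0\quad\Longrightarrow\quad\|g\|_\pi^2\le C\int|\nabla g|^2\pi=C\varepsilon E(g). \tag{14}$$

A convex set satisfies a Poincaré inequality with a constant depending only on its diameter (Payne & Weinberger, 1960). The weight $e^{-|y|^2}$ on any convex set satisfies one with an absolute constant (Brascamp & Lieb, 1976). Each $\chi_K$ is an average of indicators of uniformly bounded convex sets containing $K$. Thus, when $Jg=0$,

$$\int g^2\chi_{W_i}\le C\int|\nabla g|^2\chi_{W_i}.$$

For $\chi=\chi_{C_e}$ or $\chi=e^{-|y|^2}$, the same facts give $\int g^2\chi\le C\int|\nabla g|^2\chi+C\int_Dg^2$. Finally, $\varepsilon\int_Dg^2\le C\varepsilon\int_D|\nabla g|^2\le C\int|\nabla g|^2\pi$. Summing with the coefficients in (9) proves (14).

By the min–max principle, $A$ has at most $|V|$ eigenvalues below $\Lambda=c/\varepsilon$. Let $\Pi$ be the corresponding spectral projection. If $\mathsf Af=\lambda f$, apply (13) with $g=(1-\Pi)\hat f$. This gives $E(g)-\lambda\|g\|_\pi^2\le C\sqrt\varepsilon\|g\|_1$. Since $\|g\|_\pi^2\le E(g)/\Lambda$, we get $\|(1-\Pi)\hat f\|_1\to0$. By linearity this holds for every $f$.

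By (13), the map $f\mapsto\Pi\hat f$ is then an asymptotic isometry from $\ell^2(m)$ onto the range of $\Pi$. In these coordinates, the matrix of $A$ converges to $\mathsf A$. In particular, the first positive eigenvalue of $A$ is bounded below. For every bounded continuous $\Phi$ on $[0,\infty)$ we also obtain

$$\big\|\Phi(A)\hat f-\widehat{\Phi(\mathsf A)f}\big\|_1\to0. \tag{15}$$

**Step 4: the initial density.** Fix $h>0$ so small that $w=(1+h\mathsf A)U_0$ is positive. Set

$$u_0=(1+hA)^{-1}\hat w,\qquad\rho_0\propto u_0\pi .$$

The normalizing factor can be absorbed into $\pi$ and does not affect $S$. By (3), $u_0\in\mathcal X$. Moreover $\min w\le u_s\le\max w$ for all $s$, and $Au_0=(\hat w-u_0)/h$ is uniformly bounded.

So $a$ is uniformly equivalent to $E$, and Lemma 2 applies with a fixed $M$. By (6) and the uniform spectral gap, $S$ is uniformly bounded. By (10) and (15), $u_s\to\widehat{U_s}$ and $\bar u\to\widehat{\bar U}$ in $L^2(D)$.

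**Step 5: the forms.** For $\varphi\in\mathbb R^V$, choose a flat function $\check\varphi$, depending linearly on $\varphi$, that equals $\varphi(i)$ on $W_i$ and satisfies

$$\partial_z\check\varphi=\frac{\kappa_e\nabla_e\varphi}{c_e\,\bar U(e,z)}\quad\text{in }C_e .$$

The definition of $\kappa_e$ makes these conditions compatible. By (10)–(12) and the convergence of $\bar u$,

$$a(\check\varphi,g)=\mathsf a(\varphi,Jg)+o(1)E(g)^{1/2}\quad\text{uniformly in }g. \tag{16}$$

Next apply (11) with $k=u_s$ and $g=AP_{t-s}\Pi\hat f$, and use (15). This gives

$$b(\check\varphi,\Pi\hat f)\to\mathsf b(\varphi,\mathsf Af). \tag{17}$$

Dominated convergence applies here because $E(AP_r\Pi\hat f)^{1/2}\le Ce^{-cr}$.

**Step 6: the index.** Split $\mathcal H$ into the $E$-orthogonal ranges $\mathcal H_{\rm low}$ of $\Pi$ and $\mathcal H_{\rm high}$ of $1-\Pi$. Let $S^*$ be the adjoint of $S$ for the inner product $a$. By (6), the norm of $S^*-I$ on $\mathcal H_{\rm high}$ tends to zero.

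On $\mathcal H_{\rm low}$, write

$$S^*\Pi\hat f=\Pi\widehat{\mathsf M_\varepsilon f}+g_f,\qquad g_f\in\mathcal H_{\rm high},$$

where $\mathsf M_\varepsilon$ acts on $\mathbb R^V/\mathbb R$. Both $\mathsf M_\varepsilon$ and $f\mapsto g_f$ are uniformly bounded. Since $|Jg_f|\le C\Lambda^{-1/2}E(g_f)^{1/2}\to0$, pairing with $\check\varphi$ and using (16) and (17) gives

$$\mathsf a(\varphi,\mathsf M_\varepsilon f)\to\mathsf b(\varphi,\mathsf Af).$$

On $\mathbb R^V/\mathbb R$, both $\mathsf a$ and $\mathsf A$ have positive determinant, while $\det\mathsf b<0$. Hence $\mathsf M_\varepsilon\to\mathsf M$ with $\det\mathsf M<0$.

Thus $S^*$ is within $o(1)$ of a block-triangular operator with diagonal blocks $\mathsf M$ and $I$ and a uniformly bounded off-diagonal block. That operator has a uniformly bounded inverse and index $-1$. For small $\varepsilon$, the operator $S^*$, and hence $S$, is therefore invertible with index $-1$. Lemma 2 completes the proof. □

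## 6. Inference

The exponential clock also gives a convex loss that requires no simulation. Let $h$ be its mean. For $\Phi\in C^2(\overline\Omega)$ with zero normal derivative, (4) implies

$$\mathbb E_\tau\Big[\tfrac12|\nabla\Phi|^2-\Delta\Phi+\frac{\Phi}{h}\Big]-\frac1h\mathbb E_{\rho_0}[\Phi]=\frac12\int\tau\,|\nabla\Phi-\nabla\Psi|^2-\frac12\int\tau|\nabla\Psi|^2 .$$

The left side is the score-matching loss of Hyvärinen (2005) plus a linear term. It has an unbiased estimate from the two samples, and the last term on the right does not depend on $\Phi$. For any other clock in $d\ge2$, Theorem 3 rules out every estimator based on these two samples that would be consistent for all $(\rho_0,\Psi)$.

## 7. Discussion

In two or more dimensions, an initial population and one pool always determine the landscape exactly when the collection time is memoryless. The uniform pool of Hashimoto et al. (2016) needs no final population in one dimension. In every higher dimension, dropping the final population loses uniqueness on an open set of cases. Replacing the uniform weights by exponential weights restores it.

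Several questions remain open. In one dimension we give a sufficient condition on the clock and do not classify all identifying clocks. We prove failure on an open set only for regular clocks. Our landscapes have high barriers, and use more wells as $\gamma$ approaches $1$. We have not determined how steep a landscape must be before a given nearly exponential clock, such as a truncated one, can fail.

## References

Ambrosio, L., Gigli, N., and Savaré, G. Metric measure spaces with Riemannian Ricci curvature bounded from below. *Duke Mathematical Journal*, 163, 2014.

Borcea, L. and Papanicolaou, G. Network approximation for transport properties of high contrast materials. *SIAM Journal on Applied Mathematics*, 58, 1998.

Botvinick-Greenhouse, J. and Yang, Y. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

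Cen, D., Zhang, W., and Zhang, Z. An efficient iteration method to reconstruct the drift term from the final measurement. arXiv:2510.10940, 2025.

Colin de Verdière, Y. Construction de laplaciens dont une partie finie du spectre est donnée. *Annales scientifiques de l'École Normale Supérieure*, 20, 1987.

Cox, A., Hobson, D., and Obłój, J. Time-homogeneous diffusions with a given marginal at a random time. *ESAIM: Probability and Statistics*, 15, 2011.

Deimling, K. *Nonlinear Functional Analysis*. Springer, 1985.

Dokuchaev, N. On recovering parabolic diffusions from their time-averages. arXiv:1609.01890, 2016.

Fáry, I. On straight line representation of planar graphs. *Acta Scientiarum Mathematicarum (Szeged)*, 11, 1948.

Guan, V., Janssen, J., Lanzetti, N., Terpin, A., Schiebinger, G., and Robeva, E. Gradient-flow SDEs have unique transient population dynamics. In *Artificial Intelligence and Statistics*, 2026. arXiv:2505.21770.

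Hashimoto, T. B., Gifford, D. K., and Jaakkola, T. S. Learning population-level diffusions with generative recurrent networks. In *International Conference on Machine Learning*, 2016.

Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 2005.

Isakov, V. Inverse parabolic problems with the final overdetermination. *Communications on Pure and Applied Mathematics*, 44, 1991.

Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 34, 2024.

Nguyen, N. D. and Malysheva, V. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

Payne, L. E. and Weinberger, H. F. An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis*, 5, 1960.

Prilepko, A. I., Orlovsky, D. G., and Vasin, I. A. *Methods for Solving Inverse Problems in Mathematical Physics*. Marcel Dekker, 2000.

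Weinreb, C., Wolock, S., Tusi, B. K., Socolovsky, M., and Klein, A. M. Fundamental limits on dynamic inference from single-cell snapshots. *Proceedings of the National Academy of Sciences*, 115, 2018.

Yu, P. and Li, Q. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.
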